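\documentclass[a4paper]{article}

\title{An Optimal Algorithm to Solve Convex Set Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sq}{sq}

\begin{document}
\maketitle

\begin{abstract}
Set optimization problems whose objective map $F:\R^n\rightrightarrows\R^q$ has an arbitrary compact convex graph are solved up to two tolerances, $\eps$ for the attainment of the infimum and $\delta\leq\eps$ for minimality. For fixed $q$ and $n\geq q$, the complexity of this task is shown to be of the exact order $(\eps\delta)^{-(q-1)/2}$, where a convex subproblem is charged one unit for each copy of the constraint $y\in F(x)$. For $\delta=\eps$ this is the square of the cost of the vectorial relaxation. The algorithm can be run with a separation oracle. Under the randomized strong exponential time hypothesis, the exponent of its running time is optimal even for explicitly given projections of polytopes. If the graph is given by a linear matrix inequality, minimality is exponentially cheaper: the running time becomes polynomial in $\log(1/\delta)$.
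\\[.2cm]
{\bf Keywords and phrases.} set optimization, set relation, infimum attainment, convex vector optimization, oracle complexity, semidefinite programming
\\[.2cm]
{\bf Mathematics Subject Classification (2020).} 90C29, 90C25, 90C60, 90C22
\end{abstract}

\section{Introduction}

This paper deals with the minimization of a set-valued map $F:\R^n\rightrightarrows\R^q$ whose graph is convex and compact, but not necessarily polyhedral. Values are compared by means of an ordering cone $C$ and the relation
\[ F(x)\preceq F(u)\quad:\iff\quad F(x)+C\supseteq F(u). \]
Following \cite{HeyLoe}, a solution has to meet two requirements: it attains the infimum, and each of its points is a minimizer. For polyhedral graphs, L\"ohne and Schrage \cite{LoeSch} obtain the first property from a vector optimization problem, the vectorial relaxation, and the second one from linear programs and vertex enumeration. Their method was extended to all polyhedral problems in \cite{Loe}. It terminates because only finitely many facet normals can occur, and this argument is lost beyond the polyhedral case.

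We ask whether general convex problems can be solved, and how much more this costs than vector optimization. Let $\eps$ and $\delta$ be the tolerances for infimum attainment and minimality. We give an algorithm of cost $O((\eps\delta)^{-(q-1)/2})$ (Theorems \ref{th_upper} and \ref{th_sep}). For $\delta\leq\eps$ and $n\geq q$, no method based on convex subproblems does better, even if it is adaptive and randomized (Theorem \ref{th_lower}). The infimum alone costs $O(\eps^{-(q-1)/2})$. Thus, for equal tolerances, minimality squares the cost. Under a standard hypothesis of complexity theory, the same exponent is necessary when the graph is an explicitly given projection of a polytope, already for $q=2$ (Theorem \ref{th_seth}). The projection is essential here. If the graph is described by a linear matrix inequality in $(x,y)$, the factor $\delta^{-(q-1)/2}$ can be replaced by a polynomial in $\log(1/\delta)$ (Theorem \ref{th_sdp}).

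For convex vector optimization, approximation algorithms are given in \cite{LoeRudUlu}, and the rate $\eps^{-(q-1)/2}$ is proved in \cite{AraUluUme}. Approximate solutions of set optimization problems which consist of approximate minimizers are suggested in \cite[Section 7.3]{Survey}. The vectorization schemes in \cite{EicRoc,EicQuiRoc} apply to large classes of maps, and problems with several copies of the constraint $y\in F(x)$ are central in \cite{EicQuiRoc}. These schemes aim at weaker notions of minimality, compare \cite[Example 3.3]{EicQuiRoc} and the discussion in \cite{Loe}. A convergent scalarization scheme can be found in \cite{Kuw}. To our knowledge, neither an algorithm with error bounds for both requirements nor a matching lower bound has been available in the convex case.

\section{Preliminaries}

The dimension $q\geq2$ and a rational polyhedral convex cone $C\subseteq\R^q$ are fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$, as well as degrees of polynomial time bounds, may depend on them. We set $d:=q-1$. The norm $\|\cdot\|$, the distance $\dist$ and the closed unit ball $B\subseteq\R^q$ are Euclidean. A {\em cube of radius $r$} is a translate of $[-r,r]^k$.

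We assume throughout that
\[ \gr F:=\{(x,y)\in\R^n\times\R^q\mid y\in F(x)\} \]
is nonempty, convex and compact. After scaling, it is contained in $[-1,1]^{n+q}$. We write $\dom F:=\{x\mid F(x)\neq\emptyset\}$ and $F_C(x):=F(x)+C$, and study the problem
\begin{equation}\tag{P}\label{p}
\text{minimize } F:\R^n\rightrightarrows\R^q \text{ with respect to }\preceq.
\end{equation}
Its infimum is the closed convex set $\P:=\bigcup_{x}F_C(x)$. In general it is not attained in a finite set, as the map $F(x)=\{x\}$ on a disc with $C=\R^2_+$ shows. Tolerances are therefore needed.

\begin{definition}
Let $\eps,\delta\geq0$. A point $\bar x\in\dom F$ is called a {\em $\delta$-minimizer} for \eqref{p} if, for all $x\in\R^n$,
\[ F(x)\preceq F(\bar x)\quad\Longrightarrow\quad F(x)\subseteq F_C(\bar x)+\delta B. \]
A finite set $\bar X\subseteq\dom F$ is called an {\em $\eps$-infimizer} if
\[ \P\subseteq\conv\bigcup_{x\in\bar X}F_C(x)+\eps B. \]
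An $\eps$-infimizer consisting of $\delta$-minimizers is called an {\em $(\eps,\delta)$-solution}.
\end{definition}

The $0$-minimizers and $(0,0)$-solutions are the minimizers and solutions of \cite{LoeSch}. The first notion follows Tanaka's idea of approximate efficiency, compare \cite{OgaTan}. Unless stated otherwise, $\eps,\delta\in(0,1]$.

\begin{remark}\label{rem_near}
Call $\bar x\in\dom F$ {\em $\delta$-near-minimal} if there is a minimizer $x^*$ such that the Hausdorff distance of $F_C(\bar x)$ and $F_C(x^*)$ is at most $\delta$. Every $\delta$-minimizer has this property. Indeed, the sets $\{x\mid F(x)\preceq F(u)\}$, $u\in\dom F$, are compact, so Zorn's lemma yields a minimizer $x^*$ with $F(x^*)\preceq F(\bar x)$. Our algorithms compute $\delta$-minimizers, whereas the lower bounds hold even for $\delta$-near-minimal points.
\end{remark}

One might only demand that no $x$ satisfies $F_C(x)\supseteq F(\bar x)+\delta B$. This condition is too weak to distinguish \eqref{p} from its vectorial relaxation.

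\begin{example}
Let $C=\R^2_+$ and $F(x)=\{y\in B\mid y_1\geq-x\}$ for $x\in[0,1]$. Every value contains the minimal point $(0,-1)^T$ of $\P$. Hence every $\bar x\in[0,1]$ satisfies the latter condition for all $\delta>0$. The set of $\delta$-minimizers, however, is $[1-\delta,1]$.
\end{example}

Algorithms in vector and set optimization usually learn about $F$ by solving scalar problems. We allow arbitrary convex ones.

\begin{definition}
A {\em subproblem of order $j$} is a problem
\[ \text{minimize }\psi(\pi)\text{ subject to }\pi\in\M\cap(\gr F)^j, \]
where $\psi:(\R^{n+q})^j\to\R$ is convex and $\M$ is nonempty, closed and convex. An algorithm chooses $j$, $\psi$ and $\M$ on the basis of earlier answers. It receives some optimal solution, or the information that the subproblem is infeasible, and it has no other access to $F$. Its {\em cost} is the sum of the orders of its subproblems.
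\end{definition}

Weighted sums and norm minimization have order one. The linear program of \cite{LoeSch} for a value with $s$ vertices has order $s+1$.

Running times refer to the Turing model. A {\em separation oracle} for $\gr F$ either confirms that a given rational point $\pi$ belongs to $\gr F$ or returns a rational vector $a$ with $a^T(\pi'-\pi)<0$ for all $\pi'\in\gr F$. We use the ellipsoid method \cite[Theorem 3.2.1]{GLS} in the following form.

\begin{itemize}
\item[(E)] Given $k$ and a rational $\xi\in(0,1)$, the method proposes $O(k^2\log(2k/\xi))$ points $p\in[-1,1]^k$ of encoding length polynomial in $k$ and $\log(1/\xi)$. Each proposal is answered by a rational vector $a$. At the end, no cube of radius $\xi$ in $[-1,1]^k$ consists of points $p'$ satisfying all the inequalities $a^T(p'-p)<0$. The method runs in polynomial time and stops at once if an answer is zero.
\end{itemize}

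\section{Vectorial relaxation and pre-solution}

The vectorial relaxation of \eqref{p} is the problem to minimize $y$ with respect to $C$ subject to $y\in F(x)$. Its infimum is again $\P$. For $z\in\R^q$ and $x\in\dom F$ we set
\[ g_z(y):=\dist^2(z,y+C),\qquad \varphi_z(x):=\min_{y\in F(x)}g_z(y)=\dist^2(z,F_C(x)). \]
The function $g_z$ is convex and differentiable. The function $\varphi_z$ is convex and lower semicontinuous on $\dom F$, and $F(x)\preceq F(u)$ implies $\varphi_z(x)\leq\varphi_z(u)$. For $z\in[-2,2]^q$ and $y\in[-1,1]^q$ we have $\|z-y\|\leq3\sqrt q$, and hence
\begin{equation}\label{eq_bounds}
0\leq g_z(y)\leq9q,\qquad\|\nabla g_z(y)\|_1\leq6q.
\end{equation}
For the same reason, $z\mapsto\varphi_z(x)$ has Lipschitz constant $6\sqrt q$ on $[-2,2]^q$.

Let $\Gamma$ be the boundary of $[-2,2]^q$. Divide each of its $2q$ facets into $\lceil4\sqrt{d/\delta}\,\rceil^d$ congruent cubes, and let $Z_\delta$ be the set of their centers. Then $|Z_\delta|=O(\delta^{-d/2})$, and every point of $\Gamma$ has distance at most $\sqrt\delta/2$ from $Z_\delta$. The next lemma says that this coarse grid detects errors of size $\delta$. The idea is due to Dudley \cite{Dud} and to Bronshteyn and Ivanov \cite{BroIva}.

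\begin{lemma}\label{lem_net}
Let $P,Q\subseteq[-1,1]^q$ be nonempty, compact and convex. If
\[ \dist^2(z,P+C)\leq\dist^2(z,Q+C)+\delta/2\qquad\text{for all }z\in Z_\delta, \]
then $Q\subseteq P+C+\delta B$.
\end{lemma}
\begin{proof}
Let $y\in Q$ with $\Delta:=\dist(y,P+C)>0$. There is a unit vector $w$ with $w^T(y-p)\geq\Delta$ for all $p\in P+C$. Choose $s\geq1$ with $y+sw\in\Gamma$, and $z\in Z_\delta$ with $\|z-y-sw\|\leq\sqrt\delta/2$. For $\alpha:=w^T(z-y)\geq1/2$ we obtain
\[ \dist(z,P+C)\geq\alpha+\Delta,\qquad\dist^2(z,Q+C)\leq\|z-y\|^2\leq\alpha^2+\delta/4. \]
Thus $\Delta\leq2\alpha\Delta\leq\delta/4+\delta/2$.
\end{proof}

\begin{definition}
A finite set $\{(x^i,y^i)\mid i=1,\dots,k\}\subseteq\gr F$ is called an {\em $\eps$-pre-solution} of \eqref{p} if $\P\subseteq\conv\{y^1,\dots,y^k\}+C+\eps B$.
\end{definition}

Its $x$-components form an $\eps$-infimizer. It can be obtained from the scalarizations
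\begin{equation}\tag{VR($z$)}\label{vr}
\text{minimize }g_z(y)\text{ subject to }y\in F(x).
\end{equation}
A feasible point is called {\em $\tau$-optimal} if its value exceeds the optimal value by at most $\tau$.

\begin{proposition}\label{prop_pre}
For each $z\in Z_{\eps/2}$, choose an $\eps/4$-optimal point of \eqref{vr}. These points form an $\eps/2$-pre-solution.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem_net} with $\eps/2$ in place of $\delta$, where $P$ is the convex hull of the chosen $y$-components and $Q=\bigcup_xF(x)$.
\end{proof}

\section{Algorithm}

The second phase replaces each point $(\bar x,\bar y)$ of the pre-solution by a $\delta$-minimizer whose value nearly contains $\bar y$. Set $\lambda:=\eps^2/(72q)$. For a probability measure $\mu$ on $\Gamma$ we consider the convex problem
\begin{equation}\tag{P($\bar y,\mu$)}\label{pm}
\text{minimize }\Phi(x):=\varphi_{\bar y}(x)+\lambda\int_\Gamma\varphi_z(x)\,d\mu(z)\text{ subject to }x\in\dom F.
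\end{equation}
Let $\mu_0$ be the normalized surface measure, and let $\mu_\delta$ be the uniform distribution on $Z_\delta=\{z^1,\dots,z^l\}$. With $z^0:=\bar y$, $\lambda_0:=1$ and $\lambda_j:=\lambda/l$ for $j\geq1$, problem (P($\bar y,\mu_\delta$)) is equivalent to
\begin{equation}\label{eq_lift}
\text{minimize }\sum_{j=0}^l\lambda_jg_{z^j}(y^j)\text{ subject to }y^j\in F(x),\quad j=0,\dots,l.
\end{equation}
This is a subproblem of order $l+1$. It involves neither vertex enumeration nor a set inclusion.

\subsubsection*{Algorithm {\normalfont\scshape ConvexSetOpt}.}

Input:\\
\indent The map $F$, the cone $C$ and tolerances $\eps,\delta\in(0,1]$;\\[.2cm]
Output:\\
\indent An $(\eps,\delta)$-solution $\bar X$ of \eqref{p};\\[.2cm]
Phase 1:\\
\indent {\bf for} $z\in Z_{\eps/2}$ {\bf do} compute an $\eps/4$-optimal point of \eqref{vr}; {\bf end};\\
\indent store these points as $(\bar x^1,\bar y^1),\dots,(\bar x^k,\bar y^k)$;\\[.2cm]
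Phase 2:\\
\indent $l\leftarrow|Z_\delta|$; $\tau\leftarrow\lambda\delta/(2l)$;\\
\indent {\bf for} $i\leftarrow1$ {\bf to} $k$ {\bf do} $\hat x^i\leftarrow$ a $\tau$-optimal point of (P($\bar y^i,\mu_\delta$)); {\bf end};\\
\indent $\bar X\leftarrow\{\hat x^1,\dots,\hat x^k\}$;

\bigskip\noindent
Correctness rests on the following lemma. Its second case will be needed later.

\begin{lemma}\label{lem_min}
Let $(\bar x,\bar y)\in\gr F$, and let $\hat x$ be $\tau$-optimal for \eqref{pm}, where
\begin{itemize}
\item[(i)] $\mu=\mu_\delta$ and $\tau\leq\lambda\delta/(2l)$, or
\item[(ii)] $\mu=\mu_0$ and $\tau\leq\lambda\,(\delta/(192q))^q$.
\end{itemize}
Then $\hat x$ is a $\delta$-minimizer and $\bar y\in F_C(\hat x)+(\eps/2)B$.
\end{lemma}
\begin{proof}
Since $\varphi_{\bar y}(\bar x)=0$ and $\tau\leq\lambda$, \eqref{eq_bounds} gives
\[ \varphi_{\bar y}(\hat x)\leq\Phi(\hat x)\leq\Phi(\bar x)+\tau\leq9q\lambda+\lambda\leq\eps^2/4. \]
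This is the second claim. Now let $F(x)\preceq F(\hat x)$. The function $h(z):=\varphi_z(\hat x)-\varphi_z(x)$ is nonnegative on $\R^q$, so
\[ \lambda\int h\,d\mu\leq\Phi(\hat x)-\Phi(x)\leq\tau. \]
By Lemma \ref{lem_net}, applied to $P=F(\hat x)$ and $Q=F(x)$, it suffices to show $h\leq\delta/2$ on $Z_\delta$. In case (i) this is immediate.

In case (ii), assume that $h(z)>\delta/2$ for some $z\in Z_\delta$. As $h$ has Lipschitz constant $12\sqrt q$, we have $h>\delta/4$ on a $d$-dimensional cube in $\Gamma$ of side length $\delta/(48q)$ containing $z$. Hence
\[ \int h\,d\mu_0>\frac\delta4\cdot\frac1{2q}\Big(\frac\delta{192q}\Big)^{d}\geq\Big(\frac\delta{192q}\Big)^q, \]
a contradiction.
\end{proof}

\begin{theorem}\label{th_upper}
{\scshape ConvexSetOpt} computes an $(\eps,\delta)$-solution of \eqref{p}. With $k=|Z_{\eps/2}|$ and $l=|Z_\delta|$, its cost is
\[ k(l+2)=O\big((\eps\delta)^{-(q-1)/2}\big), \]
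independently of $n$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_min}, all $\hat x^i$ are $\delta$-minimizers. Together with Proposition \ref{prop_pre}, the lemma also yields
\[ \P\subseteq\conv\{\bar y^1,\dots,\bar y^k\}+C+(\eps/2)B\subseteq\conv\bigcup_{i=1}^kF_C(\hat x^i)+\eps B. \]
There are $k$ subproblems of order one and $k$ subproblems of order $l+1$.
\end{proof}

So far, $C$ could have been any closed convex cone. In the limit, the algorithm produces exact minimizers.

\begin{corollary}
Keep $\eps$ and the result of phase 1 fixed, and run phase 2 for a sequence $\delta\to0$. The components of every accumulation point of $(\hat x^1,\dots,\hat x^k)$ form an $(\eps,0)$-solution.
\end{corollary}
\begin{proof}
By the Lipschitz continuity of $\varphi_z(x)$ in $z$, the objective of (P($\bar y^i,\mu_\delta$)) converges to that of (P($\bar y^i,\mu_0$)), uniformly on $\dom F$. The latter is therefore lower semicontinuous. Since $\tau\to0$, it is minimized by every accumulation point of $\hat x^i$. Lemma \ref{lem_min} (ii) applies to such a point for all $\delta\in(0,1]$, and we conclude as in Theorem \ref{th_upper}.
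\end{proof}

We next show that the effort to solve \eqref{eq_lift} is indeed essentially linear in its order. The case $l=0$ covers \eqref{vr}.

\begin{lemma}\label{lem_sep}
Let $\gr F$ be given by a separation oracle and contain a cube of known radius $r$. For rational data and $\tau\in(0,1]$, a $\tau$-optimal point of \eqref{eq_lift} can be found with $O\big((l+1)n^2\log^2(2n/(r\tau))\big)$ oracle calls. The time spent per call is polynomial in $n$, $\log(l+2)$ and the maximal encoding length of $r$, $\tau$, the $\lambda_j$, the $z^j$ and the oracle answers.
\end{lemma}
\begin{proof}
Set $\xi:=r\tau/(50q)$, and let $K_\xi$ be the set of centers of the cubes of radius $\xi$ in $\gr F$. We first describe a routine which, given $x\in[-1,1]^n$ and $z\in[-2,2]^q$, makes $O(\log(1/\xi))$ calls and returns
\begin{itemize}
\item[(a)] a vector $h$ with $h^T(x'-x)<0$ for all $(x',y')\in K_\xi$, or
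\item[(b)] a point $y\in F(x)$, a number $\gamma\geq g_z(y)$ and a vector $h$ with
\[ g_z(y')\geq\gamma-7q\xi+h^T(x'-x)\qquad\text{for all }(x',y')\in K_\xi. \]
\end{itemize}
Run (E) in $\R^q$ with radius $\xi/2$ and build a linear system in $(x',y',s)$, starting with $\|y'\|_\infty\leq1-\xi$. For a proposal $y$, call the oracle at $(x,y)$. If it returns a vector $(a,b)$, answer $b$ and add the inequality
\[ a^T(x'-x)+b^T(y'-y)\leq-\xi\|(a,b)\|_1. \]
If $y\in F(x)$, answer $b:=\nabla g_z(y)$ and add
\[ s\geq g_z(y)+b^T(y'-y)+\xi\|b\|_1. \]
By convexity and \eqref{eq_bounds}, each $(x',y')\in K_\xi$ solves the system with $s=g_z(y')+6q\xi$.

Let $\gamma$ be the least value $g_z(y)$ of a proposal $y\in F(x)$, and $\gamma=\infty$ if there is none. The system has no solution with $x'=x$ and $s<\gamma$, since otherwise the cube of radius $\xi/2$ around $y'$ would contradict (E). If it has no solution at all with $x'=x$, Farkas' lemma gives (a). Otherwise $\gamma$ is finite, and linear programming duality gives an inequality $s\geq\gamma+h^T(x'-x)$ valid for all solutions. This is (b) with $6q\xi$ in place of $7q\xi$. We use the margin to round $\gamma$ (upwards) and $h$ to $O(\log(n/\xi))$ binary places, which keeps the sums below short.

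Now run (E) in $\R^n$ with radius $\xi$. For a proposal $x$, apply the routine to $z^0,\dots,z^l$. If case (a) occurs, answer with its vector $h$. Otherwise record the feasible point $(x,y^0,\dots,y^l)$ together with the bound $\sum_j\lambda_j\gamma_j$ for its value, and answer $\sum_j\lambda_jh^j$. Finally, return the recorded point with the smallest bound.

Let $(x^*,y^{*0},\dots,y^{*l})$ be optimal with value $\Phi^*$, and let $\pi^0$ be the center of a cube of radius $r$ in $\gr F$. With $\alpha:=2\xi/r$, each point
\[ (\tilde x,\tilde y^j):=(1-\alpha)(x^*,y^{*j})+\alpha\pi^0 \]
is the center of a cube of radius $2\xi$ in $\gr F$, and $g_{z^j}(\tilde y^j)\leq g_{z^j}(y^{*j})+9q\alpha$. By (E), there are $x'$ with $\|x'-\tilde x\|_\infty\leq\xi$ and a proposal $x$ whose answer $h$ satisfies $h^T(x'-x)\geq0$. Since $(x',\tilde y^j)\in K_\xi$ for all $j$, this answer does not come from case (a). Summing the inequalities in (b) and using $\sum_j\lambda_j\leq2$ and $r\leq 1$, we get
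\[ \sum_j\lambda_j\gamma_j\leq\Phi^*+2(9q\alpha+7q\xi)\leq\Phi^*+\tau.\qedhere \]
\end{proof}

We may assume that $r$, $\eps$ and $\delta$ are powers of $1/2$. Applying the lemma to the $2k$ subproblems gives the following result.

\begin{theorem}\label{th_sep}
Let $\gr F$ be given by a separation oracle and contain a cube of known radius $r$. Set $\Lambda:=\log(2n/(r\eps\delta))$. Then an $(\eps,\delta)$-solution can be computed with
\[ O\big(n^2\Lambda^2(\eps\delta)^{-(q-1)/2}\big) \]
oracle calls. If the oracle runs in polynomial time on a description of $F$ of length $L$, the total time is $(\eps\delta)^{-(q-1)/2}(n+L+\Lambda)^{O(1)}$.
\end{theorem}

The second statement applies in particular to projections of rational polytopes, for which separation is a linear program.

\section{Lower bounds}

In this section $C=\R^q_+$. We construct about $(\eps\delta)^{-d/2}$ maps, each of which differs from a fixed map only in a small cell. Hiding a local modification is a classical device, see \cite{NemYud}. Here the two requirements work together to expose it. Infimum attainment forces a solution to visit the cell in one group of coordinates, and minimality then forces a search through the other group.

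Let $T(a):=\min\{2a,2-2a\}$, and let $T^j$ be its $j$-th iterate. As observed by Yarotsky \cite{Yar},
\[ \sq_h(a):=a-\sum_{j=1}^h4^{-j}T^j(a),\qquad a\in[0,1], \]
is the piecewise linear interpolant of $a^2$ at the multiples of $2^{-h}$. Define $\beta_j(a):=1$ if $T^{j-1}(a)>1/2$ and $\beta_j(a):=0$ otherwise. The word $(\beta_1(a),\dots,\beta_h(a))$ is constant on each of the $2^h$ open intervals between these multiples, and it labels them bijectively. This is the Gray code, compare \cite{BeaHilHuc}.

Fix integers $1\leq\kappa\leq\nu$ and $m\geq2$, and set
\[ N:=d(\kappa+\nu),\qquad\eta:=\frac{4^{-\nu}}{128m}\leq4^{-\nu-4}. \]
We write $p=(u,v)\in[0,1]^d\times[0,1]^d$, and set $h_i:=\kappa$ for $i\leq d$ and $h_i:=\nu$ for $d<i\leq2d$. The hyperplanes $p_i\in2^{-h_i}\Z$ divide $[0,1]^{2d}$ into $2^N$ closed boxes, called {\em cells}. A cell $S$ has a center $(u^S,v^S)$. It is determined by its {\em code}, which consists of the $N$ bits $\beta_{ij}:=\beta_j(p_i)$, $1\leq j\leq h_i$, taken at any interior point $p$.

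Let $J$ be a nonempty set of such index pairs $(i,j)$ with $i>d$, and let $t^S:=(\beta_{ij})_{(i,j)\in J}$. For $t\in[0,1]^J$ define
\[ b(p):=\min_i2^{h_i+2}\dist(p_i,2^{-h_i}\Z), \]
\[ G_S(p,t):=\begin{cases}\max\{1-b(p),\,\|t-t^S\|_\infty\}&\text{if }p\in S,\\1&\text{otherwise,}\end{cases} \]
\[ f_S(p,t):=\sum_{i=1}^{2d}\sq_{h_i+1}(p_i)+\eta\,G_S(p,t). \]
We also admit $S=\emptyset$, with $G_\emptyset\equiv1$. In all cases $0\leq G_S\leq1$ and $G_S\geq1-b$. The decision variable is $x=(u,t)\in[0,1]^d\times[0,1]^J$. With $e:=(1,\dots,1)^T$, the objective map is
\[ F_S(u,t):=\Big\{\tfrac1{2q}(u+v,s)\;\Big|\;v\in[0,1]^d,\ f_S(u,v,t)-2e^T(u+v)\leq s\leq2\Big\}. \]
Its graph lies in $[-1,1]^{n+q}$. It contains the cube of radius $1/(16q)$ around the point given by $u=v=e/2$, $t=e/2$, $s=3/2$.

The first lemma shows that the graph is convex, and that it can be written down without knowing $S$. It uses the linear relaxation of Yarotsky's formula studied in \cite{BeaHilHuc}, and quantifies an exactness argument given there.

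\begin{lemma}\label{lem_form}
Consider a formula in conjunctive normal form in the $N$ variables $\beta_{ij}$, with at most $m$ literals per clause and at most one satisfying assignment. Let $S$ be the cell whose code is this assignment, and $S=\emptyset$ if there is none. From the formula one can compute, in polynomial time, linear inequalities describing a polytope which projects onto $\gr F_S$. In particular, $\gr F_S$ is a polytope for every cell $S$ and for $S=\emptyset$.
\end{lemma}
\begin{proof}
Introduce variables $\theta_{ij}$ subject to the linear constraints
\begin{equation}\label{eq_saw}
\theta_{i0}=p_i,\qquad0\leq\theta_{ij}\leq T(\theta_{i,j-1})\quad(1\leq j\leq h_i+1).
\end{equation}
Set $\hat Q:=\sum_i\big(p_i-\sum_{j=1}^{h_i+1}4^{-j}\theta_{ij}\big)$. To the literals $\beta_{ij}$ and $\neg\beta_{ij}$ we assign, respectively, the nonnegative affine functions
\[ R^1_{ij}:=2^{h_i+1-j}(2\theta_{i,j-1}-\theta_{ij}),\qquad R^0_{ij}:=2^{h_i+1-j}(2-2\theta_{i,j-1}-\theta_{ij}). \]
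Let $\hat G$ be the maximum of the following affine functions, each of which is at most $1$:
\begin{itemize}
\item[(a)] $1-R^0_{ij}-R^1_{ij}$, $\;1-2^{h_i+2}p_i$ and $1-2^{h_i+2}(1-p_i)$, for all $i$ and $1\leq j\leq h_i$;
\item[(b)] for each clause, $1$ minus the sum of the functions assigned to its literals;
\item[(c)] $t_{ij}-R^1_{ij}$ and $1-t_{ij}-R^0_{ij}$, for $(i,j)\in J$.
\end{itemize}
We claim that
\begin{equation}\label{eq_exact}
f_S(p,t)=\min\{\hat Q+\eta\hat G\mid\theta\text{ satisfies \eqref{eq_saw}}\}.
\end{equation}
Replacing $f_S$ by $\hat Q+\eta\hat G$ in the definition of $F_S$ then gives the required system. The last statement follows by taking formulas made of unit clauses.

First let $\theta_{ij}=T^j(p_i)$ for all $i,j$. Then $\hat Q=\sum_i\sq_{h_i+1}(p_i)$. Moreover, $R^1_{ij}$ and $R^0_{ij}$ are the positive and the negative part of $2^{h_i+3-j}(T^{j-1}(p_i)-1/2)$. Their sum is $2^{h_i+2}$ times the distance from $p_i$ to the odd multiples of $2^{-j}$. Hence the maximum of the functions (a) is $1-b(p)$. If $b(p)=0$, we get $\hat G=1=G_S$.

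Otherwise $p$ is interior to a cell, with code $\beta$ say, and the literals which are false under $\beta$ have value zero. If $\beta$ violates a clause, then $\hat G=1=G_S$ by (b). If $\beta$ satisfies the formula, every function in (b) is bounded above by one in (a). In each pair in (c), one function equals $|t_{ij}-\beta_{ij}|$ and the other is bounded above by one in (a). Again $\hat G=G_S$. This proves ``$\geq$'' in \eqref{eq_exact}.

Now let $\theta$ be any solution of \eqref{eq_saw}. Fix $i$ and set
\[ e_j:=T(\theta_{i,j-1})-\theta_{ij}\geq0,\qquad E_j:=\sum_{j'=1}^j2^{-j'}e_{j'},\qquad D_j:=T^j(p_i)-\theta_{ij}. \]
We have $D_0=E_0=0$ and $|D_j-e_j|\leq2|D_{j-1}|$. By induction $|D_j|\leq2^jE_j$, and thus
\[ 4^{-j}D_j\geq4^{-j}(e_j-2^jE_{j-1})=2^{-j}E_j-2^{-(j-1)}E_{j-1}. \]
Summation gives
\[ \sum_{j=1}^{h_i+1}4^{-j}D_j\geq\Delta_i:=2^{-h_i-1}E_{h_i+1}\geq0. \]
On the other hand, $R^0_{ij}$ and $R^1_{ij}$ differ from their values in the first part of the proof by at most
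\[ 2^{h_i+1-j}(2|D_{j-1}|+|D_j|)\leq2^{h_i+2}E_{h_i+1}\leq8\cdot4^\nu\Delta_i. \]
Each function in (a)--(c) contains at most $m$ of these terms. With $\Delta:=\sum_i\Delta_i$ we obtain
\[ \hat Q+\eta\hat G\geq f_S(p,t)+\Delta-8m4^\nu\eta\Delta\geq f_S(p,t).\qedhere \]
\end{proof}

The second lemma shows that every approximate solution reveals $t^S$. Set $\omega:=4q^2$.

\begin{lemma}\label{lem_decode}
Let $\omega\eps\leq4^{-\kappa-4}$ and $\omega\delta\leq\eta/5$. Let $S$ be a cell, and let $\bar X$ be an $\eps$-infimizer for $F_S$ consisting of $\delta$-near-minimal points. Then $\bar X$ contains a point $(u,t)$ with $\|u-u^S\|_\infty\leq2^{-\kappa-3}$, and every such point satisfies $\|t-t^S\|_\infty<1/2$.
\end{lemma}
\begin{proof}
For $a\in[0,1]^d$, the vector $w_a:=2q(2e-2a,1)$ is nonnegative and has norm at most $\omega$. We have
\begin{align}
\sigma_a(u,t)&:=2\|a\|^2+\min\{w_a^Ty\mid y\in F_S(u,t)+C\}\notag\\
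&\phantom{:}=U_a(u)+\min_{v\in[0,1]^d}\big(V_a(v)+\eta G_S(u,v,t)\big),\label{eq_sigma}
\end{align}
where
\[ U_a(u):=\sum_{i=1}^d\big(\sq_{\kappa+1}(u_i)-2a_iu_i+a_i^2\big) \]
and $V_a$ is defined likewise with $\nu$ in place of $\kappa$. Note that $U_a(u)\geq\|u-a\|^2$, with equality for $u\in2^{-\kappa-1}\Z^d$. The analogous statement holds for $V_a$.

Take $a=u^S$. The choice $u=v=a$ shows that the minimum of $\sigma_a$ is at most $\eta$. As $\bar X$ is an $\eps$-infimizer, it contains a point with
\[ \|u-u^S\|^2\leq\sigma_a(u,t)\leq\eta+\omega\eps\leq4^{-\kappa-3}. \]
This proves the first claim.

Let $(u,t)\in\bar X$ with $\|u-u^S\|_\infty\leq2^{-\kappa-3}$. There is a minimizer $(u',t')$ such that
\begin{equation}\label{eq_close}
|\sigma_a(u,t)-\sigma_a(u',t')|\leq\omega\delta\qquad\text{for all }a\in[0,1]^d.
\end{equation}
For $a\in\{0,1\}^d$ we have
\[ V_a(v)\geq2^{-\nu-1}|v_1-a_1|,\qquad G_S\geq1-b\geq1-2^{\nu+2}|v_1-a_1|. \]
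Hence, for these $a$, the minimum in \eqref{eq_sigma} is attained at $v=a$ and equals $\eta$, whatever the decision variable is. So \eqref{eq_close} yields
\begin{equation}\label{eq_U}
|U_a(u)-U_a(u')|\leq\omega\delta
\end{equation}
for all $a\in\{0,1\}^d$. The difference in \eqref{eq_U} is affine in $a$, with gradient $2(u'-u)$. Therefore \eqref{eq_U} holds for all $a\in[0,1]^d$, and $\|u-u'\|_\infty\leq\omega\delta\leq2^{-\kappa-3}$.

Consider any $(\tilde u,\tilde t)$ with $\|\tilde u-u^S\|_\infty\leq2^{-\kappa-2}$. Both $u$ and $u'$ qualify as $\tilde u$. If $\|v-v^S\|_\infty\leq2^{-\nu-2}$, then $b(\tilde u,v)\geq1$ and $G_S(\tilde u,v,\tilde t)=\|\tilde t-t^S\|_\infty$. For all other $v$ we have $V_{v^S}(v)\geq4^{-\nu-2}\geq\eta$. Since $V_{v^S}(v^S)=0$, it follows that
\begin{equation}\label{eq_needle}
\sigma_{v^S}(\tilde u,\tilde t)=U_{v^S}(\tilde u)+\eta\|\tilde t-t^S\|_\infty.
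\end{equation}
By the definition of $G_S$, we have $F_S(u',t^S)\supseteq F_S(u',t')$. Minimality of $(u',t')$ gives $\sigma_{v^S}(u',t^S)=\sigma_{v^S}(u',t')$, so $t'=t^S$ by \eqref{eq_needle}. Finally, \eqref{eq_close}, \eqref{eq_U} and \eqref{eq_needle} imply $\eta\|t-t^S\|_\infty\leq2\omega\delta\leq2\eta/5$.
\end{proof}

\begin{theorem}\label{th_lower}
Let $C=\R^q_+$, $n\geq q$ and $0<\delta\leq\eps\leq4^{-5}/(5\omega)$. Every algorithm, possibly randomized, which computes an $(\eps,\delta)$-solution of each instance of \eqref{p} with probability at least $2/3$ has worst-case cost
\[ \Omega\big((\eps\delta)^{-(q-1)/2}\big). \]
The same bound holds for the number of calls of a separation oracle. Both bounds remain valid if the graph is a polytope containing a cube of radius $1/(16q)$ and only $\delta$-near-minimal points are required.
\end{theorem}
\begin{proof}
Take $m=2$ and $J=\{(d+1,1)\}$. Then $\eta=4^{-\nu-4}$ and there are $q$ decision variables. If $n>q$, add variables in $[0,1]$ on which the values do not depend. Let $\kappa$ and $\nu$ be the largest integers with $5\omega\eps\leq4^{-\kappa-4}$ and $5\omega\delta\leq4^{-\nu-4}$. Then $1\leq\kappa\leq\nu$ and $2^N=\Omega((\eps\delta)^{-d/2})$. By Remark \ref{rem_near}, Lemma \ref{lem_decode} applies to every correct output.

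Write $K_S:=\gr F_S$. A point $(u,t,y)\in K_\emptyset$ determines $v$ through $u+v=2q(y_1,\dots,y_d)^T$. We say that it {\em touches} the cells containing $(u,v)$. There are at most $4^d$ of them. If it does not touch $S$, then $K_S$ and $K_\emptyset$ coincide in a neighborhood of it.

For each subproblem $(\psi,\M)$ of order $j$, fix a point $\pi\in K_\emptyset^j$ as follows. If the subproblem is feasible for $F_\emptyset$, let $\pi$ be an optimal solution and use it as the answer. Otherwise let $\pi$ minimize the convex function $\dist(\cdot,\M)$ over $K_\emptyset^j$; the minimal value is then positive. Suppose that no component of $\pi$ touches $S$. Then $\pi$ is a local, and hence a global, minimum point of the respective problem with $K_S$ in place of $K_\emptyset$. So the answer for $F_\emptyset$ is also correct for $F_S$, and we let the solver for $F_S$ give this answer.

Run a deterministic algorithm of cost at most $W$ on $F_\emptyset$, and let $\bar X$ be its output. The points $\pi$ of its subproblems touch at most $4^dW$ cells. For every other cell $S$, the run on $F_S$ is the same and ends with $\bar X$. Among the cells with a given $u^S$, one half has $t^S=0$ and the other half has $t^S=1$. By Lemma \ref{lem_decode}, $\bar X$ cannot be correct for cells from both halves. Thus the algorithm succeeds for a fraction of at most $1/2+4^dW2^{-N}$ of the cells.

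For a randomized algorithm, average this bound over its random choices. Success probability $2/3$ then requires $W\geq2^N/(6\cdot4^d)$. Finally, a call of a separation oracle can be answered by one subproblem of order one, the projection onto $\gr F$.
\end{proof}

Theorems \ref{th_upper} and \ref{th_lower} determine the complexity of \eqref{p} up to a factor depending only on $q$. We now turn to algorithms which see a complete description of $F$.

The randomized strong exponential time hypothesis, compare \cite{ImpPat}, states that for every $\gamma>0$ there is an $m$ such that no bounded-error randomized algorithm decides satisfiability of formulas with $N$ variables and at most $m$ literals per clause in time $O(2^{(1-\gamma)N})$. By \cite{CIKP}, it implies the same statement for formulas which are promised to have at most one satisfying assignment.

\begin{theorem}\label{th_seth}
Let $C=\R^q_+$ and $0<\gamma<q-1$. Consider the instances of \eqref{p} whose graph contains a cube of radius $1/(16q)$ and is given as the projection of a polytope described by rational linear inequalities. Under the randomized strong exponential time hypothesis, no algorithm computes an $(\eps,\eps)$-solution with probability at least $2/3$ in time
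\[ \eps^{-(q-1)+\gamma}L^{O(1)}, \]
where $L$ is the encoding length of the inequalities and of $\eps$. For $\gamma=0$, such an algorithm exists.
\end{theorem}
\begin{proof}
The last statement is contained in Theorem \ref{th_sep}. Assume that there is such an algorithm for some $\gamma>0$. Fix $m\geq2$ and consider a formula with at most $m$ literals per clause and at most one satisfying assignment. After adding fewer than $2d$ variables, fixed by unit clauses, it has $N=2d\nu$ variables. Let $\kappa=\nu$, let $J$ consist of all pairs with $i>d$, and set $\eps=\delta=\eta/(5\omega)$.

Apply the algorithm to the system from Lemma \ref{lem_form}. For each point $(u,t)$ of the output, form an assignment from the bits $\beta_j(u_i)$ and the rounded components of $t$, and test it. If the formula is satisfiable and the output is correct, one test succeeds by Remark \ref{rem_near} and Lemma \ref{lem_decode}.

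For fixed $m$ we have $\eps^{-d}=O(2^N)$. The total time is therefore $2^{(1-\gamma/d)N}N^{O(1)}$. As $\gamma/d$ does not depend on $m$, this contradicts the hypothesis.
\end{proof}

\section{Semidefinite problems}

The description in Lemma \ref{lem_form} uses auxiliary variables, which are neither decisions nor outcomes. We finally consider graphs given without such variables, namely
\begin{equation}\label{eq_lmi}
\gr F=\{(x,y)\mid A(x,y)\text{ is positive semidefinite}\},
\end{equation}
where $A$ is a rational affine map into the symmetric matrices. This covers convex quadratic constraints as well as the linear inequalities of \cite{LoeSch}. We solve (P($\bar y,\mu_0$)) directly, and evaluate its integral without a uniform grid. Three known results are used.

\begin{itemize}
\item[(C)] Let the total number of variables be fixed. Given a first-order formula over $\R$ with densely encoded integer polynomials, one can compute in polynomial time a cylindrical decomposition of the space of its free variables such that the set defined by the formula is a union of cells, together with a quantifier-free formula for each cell. In particular, quantifier elimination and the decision of sentences take polynomial time. So does the computation of squarefree parts and resultants. See \cite{Col,BPR}.
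\item[(S)] There is an absolute constant $M$ with the following property. If a holomorphic function on a disc omits the values $2$ and $3$ and has modulus at most $1$ at the center, then its modulus is at most $M$ on the concentric disc of half the radius. This is Schottky's theorem, see \cite[Chapter XII]{Con}.
\item[(W)] Let a convex body be given by an outer radius, an inner ball with known center, and a weak membership oracle. For a rational point and $\xi>0$, such an oracle asserts either that the point is within distance $\xi$ of the body or that the ball of radius $\xi$ around it is not contained in the body. Then a point of the body minimizing a linear function up to $\tau$ can be found in oracle-polynomial time, with polynomial dependence on $\log(1/\tau)$. See \cite[Section 4.3]{GLS}. The point obtained there may lie slightly outside the body, which is repaired by a small step towards the center.
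\end{itemize}

The volume of a fixed compact semialgebraic set can be computed quickly to high precision \cite{LaiMezSaf}. We need a bound which is also polynomial in the size of the description. The use of complex continuation and omitted values to control algebraic functions is inspired by \cite{BinNov}.

\begin{lemma}\label{lem_int}
Let $k\geq0$ be fixed. Given a quantifier-free formula defining the graph of a function $f:[0,1]^k\to[0,1]$, the integral of $f$ can be computed up to an error $\xi$ in time polynomial in $\log(1/\xi)$ and the length of the formula.
\end{lemma}
\begin{proof}
We begin with a quadrature rule. Let $\mathcal H$ be the class of holomorphic functions on the strip $0<\operatorname{Re}\zeta<1$ which omit $2$ and $3$ and map $(0,1)$ into $[0,1]$. By (S) and Cauchy's estimates, every $h\in\mathcal H$ satisfies
\[ \frac{|h^{(N)}(s)|}{N!}\leq M\Big(\frac2{\min\{s,1-s\}}\Big)^N,\qquad0<s<1. \]
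For $N\geq2$, split each interval $[2^{-j-1},2^{-j}]$, $1\leq j<N$, and its mirror image at $1/2$ into eight equal parts. The length of a part is at most one eighth of its distance from $\{0,1\}$. Hence interpolation at $N$ equidistant points of a part approximates $h$ on this part up to $M4^{-N}$. Integrating the interpolants, we obtain $O(N^2)$ rational nodes $s_i\in(0,1)$ and weights $c_i$, computable in time polynomial in $N$, such that
\begin{equation}\label{eq_quad}
\Big|\int_0^1h(s)\,ds-\sum_ic_ih(s_i)\Big|\leq(M+2)2^{-N}\qquad\text{for all }h\in\mathcal H.
\end{equation}

The lemma is proved by induction on $k$. For $k=0$, use bisection and (C). Let $k\geq1$ and write the argument of $f$ as $(a,t)\in\R^{k-1}\times\R$. Let $P_j(a,t,y)$ be the nonzero polynomials in the formula. Let $P$ be the squarefree part of $(y-2)(y-3)\prod_jP_j$ in $\mathbb Q[a,t,y]$, and let $R(a,t)$ be the resultant of $P$ and $\partial P/\partial y$ with respect to $y$. Then $R\neq0$. The leading coefficient of $P$ in $y$ divides $R$, and that of each $P_j$ divides a power of $R$. The set
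\[ \Sigma:=\{(a,t)\in\R^k\mid R(a,t+\mathrm i t')=0\text{ for some }t'\in\R\} \]
has measure zero, because its fiber over almost every $a$ is finite. Apply (C) to $[0,1]^k\setminus\Sigma$. Up to a null set, $[0,1]^k$ is the disjoint union of polynomially many open cells
\[ \{(a,t)\mid a\in D,\ \alpha(a)<t<\beta(a)\} \]
which avoid $\Sigma$. Formulas for $D$ and for the graphs of $\alpha$ and $\beta$ are available.

Fix such a cell and $a\in D$. The polynomial $R(a,\cdot)$ has no zero in the strip $\alpha(a)<\operatorname{Re}\zeta<\beta(a)$. As the strip is simply connected, the roots of $P(a,\zeta,\cdot)$ form holomorphic branches on it, no two of which meet. Two of the branches are the constants $2$ and $3$.

Take a real $t_0$ in the strip. Since the graph of $f$ has no interior point, some $P_j$ vanishes at $(a,t_0,f(a,t_0))$. Thus $f(a,t_0)=y_*(t_0)$ for one branch $y_*$. The branch $\overline{y_*(\bar\zeta)}$ agrees with $y_*$ at $t_0$, so the two coincide and $y_*$ is real on the real interval. For each $j$, the polynomial $P_j(a,t,\cdot)$ has constant degree. Its roots therefore vary continuously with $t$, and they lie on the branches. Hence $P_j(a,t,y_*(t))$ vanishes either everywhere or nowhere on the interval, and its sign is constant. It follows that the formula holds along $y_*$, that is, $f(a,t)=y_*(t)$ on the whole interval. As $y_*$ does not meet the branches $2$ and $3$, the function
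\[ s\mapsto f\big(a,\alpha(a)+s(\beta(a)-\alpha(a))\big) \]
extends to a member of $\mathcal H$.

By \eqref{eq_quad}, the integral of $f$ over the cell differs by at most $(M+2)2^{-N}$ from $\sum_ic_i\int f_i$, where $f_i:[0,1]^{k-1}\to[0,1]$ is zero outside $D$ and
\[ f_i(a):=(\beta(a)-\alpha(a))\,f\big(a,\alpha(a)+s_i(\beta(a)-\alpha(a))\big),\qquad a\in D. \]
By (C), a quantifier-free formula for the graph of $f_i$ can be computed in polynomial time. Choose $N$ such that the quadrature errors of all cells add up to at most $\xi/2$. There are polynomially many weights, each of polynomial encoding length. So it suffices to compute the integrals of the $f_i$ to polynomially many binary places, which is possible by the induction hypothesis.
\end{proof}

\begin{theorem}\label{th_sdp}
Let $\gr F$ be given by \eqref{eq_lmi}, with encoding length $L$, and let it contain a cube of known radius $r$. Then an $(\eps,\delta)$-solution of \eqref{p} can be computed in time
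\[ \eps^{-(q-1)/2}\Big(L+\log\frac1{r\eps\delta}\Big)^{O(1)}. \]
\end{theorem}
\begin{proof}
If a rational symmetric matrix $A(x,y)$ is not positive semidefinite, symmetric Gaussian elimination finds a rational $w$ with $w^TA(x,y)w<0$. This gives a polynomial time separation oracle. By Lemma \ref{lem_sep}, phase 1 can be carried out within the stated time. By Lemma \ref{lem_min} (ii) and the proof of Theorem \ref{th_upper}, it remains to find, in polynomial time, a $\tau$-optimal point of each problem (P($\bar y^i,\mu_0$)), where $\tau=\lambda(\delta/(192q))^q$.

Let $x$ be rational. We have $y\in F(x)$ if and only if all coefficients of $s\mapsto\det(A(x,y)+sI)$ are nonnegative. These coefficients are polynomials in the $q$ variables $y$, and they can be computed in polynomial time by interpolation. By (C), we can decide whether $x\in\dom F$ and, if so, compute a quantifier-free formula for the graph of $z\mapsto\varphi_z(x)$. Apply Lemma \ref{lem_int} to $\varphi_z(x)/(9q)$, on each facet of $\Gamma$ and, with $k=0$, at $z=\bar y^i$. This evaluates $\Phi(x)$ up to an error $\xi$ in time polynomial in $\log(1/\xi)$ and the encoding length of the data. Hence the convex body
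\[ E:=\{(x,s)\mid x\in\dom F,\ \Phi(x)\leq s\leq12q\} \]
has a polynomial time weak membership oracle.

To obtain an inner ball, consider the points $\pi$ such that $\pi\pm(r/2)e^j\in\gr F$ for all coordinate vectors $e^j$. They form a convex set which has a separation oracle and contains a cube of radius $r/2$. Thus (E) finds such a point $\pi=(x^0,y^0)$. Since $\Phi\leq10q$ on $\dom F$, the body $E$ contains the ball of radius $r/(2n)$ around $(x^0,11q)$. Minimizing $s$ over $E$ by (W) gives the required point.
\end{proof}

The exponent of $\eps$ in Theorem \ref{th_sdp} cannot be lowered. For $C=\R^q_+$, replace $f_S$ by $\|u\|^2+\|v\|^2$ in the definition of $F_S$. This gives a fixed map of the form \eqref{eq_lmi} with $\sigma_a(u,t)=\|u-a\|^2$. An $\eps$-infimizer must contain, for every $a\in[0,1]^d$, a point with $\|u-a\|^2\leq\omega\eps$. It therefore has $\Omega(\eps^{-(q-1)/2})$ elements.

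\end{document}
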